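\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Stereological estimation of particle size distributions for arbitrary convex shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Particles of one known convex shape and of random sizes are hidden in an opaque medium, and only the areas of their profiles in a planar section are recorded. Identifiability of the size distribution and consistency of the nonparametric maximum likelihood estimator are known under regularity conditions on the section area distribution of the shape. We remove these conditions, in every dimension. To this end we prove that the section area distribution of every convex body is absolutely continuous, which was an open problem. On a logarithmic scale its density is H\"older continuous in $L^1$ with the optimal exponent $1/2$. For bounded sizes the estimator converges at least at rate $1/\log n$, whatever the shape, and we construct a smooth shape for which no estimator attains a polynomial rate. Finally, we give a data-driven correction for the length bias which is consistent for every shape and every size distribution.
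\end{abstract}

\section{Introduction}
Wicksell \cite{Wicksell} asked how the distribution of the radii of balls embedded in an opaque body can be recovered from the discs seen in a planar section. The same question arises for particles which are not round, such as the grains of a metal. A natural model is that all particles are randomly placed and randomly oriented copies of a known convex body $K$, scaled by random factors with distribution function $H$. The data are the areas of the section profiles. Since large particles are hit more often than small ones, the sizes of the particles in the section follow a length-biased version $H^b$ of $H$.

The closest earlier work is by van der Jagt, Jongbloed and Vittorietti \cite{JJV}. They assume that the area of a random section of $K$ has a density. They prove that $H$ is identifiable under a moment condition on this density or on $H$, using the Mellin transform, which had been applied to the problem in \cite{KB}. They also estimate $H^b$ by maximum likelihood over the distributions concentrated on the square roots of the observed areas, following the approach of \cite{Jongbloed} for balls. By means of \cite{GJM} they show that this estimator is strongly consistent if the density of the square root of the section area of $K$ is upper semicontinuous and of bounded variation \cite[Corollary 2]{JJV}.

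This last condition fails for the ball, and it is hard to check for other shapes because the density is rarely known explicitly. The existence of the density was proved in \cite{JJV2} for strictly convex bodies and for polytopes, and the general case is stated as an open problem in \cite{JJV}. No rate of convergence is obtained in \cite{JJV}, and the passage from $H^b$ to $H$ is justified there only for a truncation level which depends on the unknown estimation error.

Our main result is that the estimator of \cite{JJV} is strongly consistent for \emph{every} convex shape and \emph{every} size distribution, in every dimension, with an explicit bound for the error of the fitted density (Theorem \ref{thm_consistency}). It rests on a geometric result which settles the open problem in a sharp quantitative form: no convex body has a more singular section area distribution than the ball (Theorem \ref{thm_regularity}). Identifiability also holds without conditions (Theorem \ref{thm_identifiability}).

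We then ask how much more than consistency is true for all shapes. For bounded sizes the error of the estimator is $O(1/\log n)$ almost surely (Theorem \ref{thm_rate}). No power of $n$ can replace the logarithm, for any estimator, even if $K$ is infinitely smooth and arbitrarily close to a ball (Theorem \ref{thm_lower}). Lastly, we give a truncation level, computed from the data, which yields a strongly consistent estimator of $H$ itself (Theorem \ref{thm_truncation}).

Section \ref{sec_prelim} describes the model, and section \ref{sec_regularity} contains the geometric result. Identifiability, consistency and rates are treated in sections \ref{sec_identifiability}, \ref{sec_consistency} and \ref{sec_rates}. Section \ref{sec_truncation} deals with the estimation of $H$, and section \ref{sec_conclusion} lists what remains open. The proofs of three lemmas are deferred to the appendices.

\section{Preliminaries}\label{sec_prelim}
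Let $d\geq2$ and let $K\subset\RR^d$ be a convex body, that is, a compact convex set with interior points. We say plane and area for hyperplane and $(d-1)$-dimensional volume. For $\theta$ in the unit sphere $\Sph^{d-1}$ and $s\in\RR$ write $T_{\theta,s}=\{x\in\RR^d:\langle x,\theta\rangle=s\}$. The Lebesgue measure of $B\subset\RR$ is denoted by $|B|$. The letters $c$ and $C$ denote positive constants which may change from line to line and never depend on the sample size.

\begin{definition}[IUR plane]
An isotropic uniformly random (IUR) plane hitting $K$ is a plane $T_{\theta,s}$ whose parameters are uniformly distributed on $\{(\theta,s)\in\Sph^{d-1}\times\RR: K\cap T_{\theta,s}\neq\emptyset\}$.
\end{definition}

Let $Z$ be the area of the intersection of $K$ with such a plane and put $S_K=Z^{1/(d-1)}$. The distribution functions of $Z$ and $S_K$ are denoted by $G_K$ and $G_K^S$. Let $a_{\max}$ be the largest section area of $K$ and $s_{\max}=a_{\max}^{1/(d-1)}$.

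The size $\Lambda$ of a particle has distribution function $H$ on $(0,\infty)$. It is part of the model that $\EE(\Lambda)<\infty$. The length-biased version of $H$ is determined by
\begin{equation}\label{eq_bias}
\mathrm{d}H^b(\lambda)=\frac{\lambda}{\EE(\Lambda)}\dd H(\lambda).
\end{equation}
For $d=3$ it is shown in \cite[Lemma 2]{JJV} that the square root of an observed profile area is distributed as
\begin{equation}\label{eq_model}
S=\Lambda_b S_K,\qquad\text{with $\Lambda_b\sim H^b$ independent of $S_K$.}
\end{equation}
We take (\ref{eq_model}) as the model in every dimension. The observations $S_1,S_2,\dots$ are independent copies of $S$, and $F_S$ is their distribution function. With $Y=\log S$, $X=\log\Lambda_b$ and $\epsilon=\log S_K$, the model becomes the deconvolution model $Y=X+\epsilon$. We write $\Phi_K(t)=\EE(e^{it\epsilon})$.

Two consequences of Brunn's theorem will be needed. The convexity in the first was observed in \cite[Remark 2]{JJV2}. Both are proved in Appendix \ref{app_proofs}.

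\begin{lemma}\label{lem_basic}
Let $K$ be a convex body.
\begin{enumerate}
\item There is a $\tau\in(0,s_{\max}]$ such that $G_K^S$ is convex on $[0,\tau)$ and $G_K^S(z)\leq z/\tau$ for all $z\geq0$.
\item If $0<z_0<z_1<s_{\max}$, there is a $c>0$ such that $G_K^S(z')-G_K^S(z)\geq c(z'-z)$ whenever $z_0\leq z\leq z'\leq z_1$.
\end{enumerate}
\end{lemma}

\section{Regularity of the section area distribution}\label{sec_regularity}
The law of $Z$ can be singular only because of planes at which the section area is nearly stationary. If translating a plane hardly changes the area, then $K$ resembles a cylinder near that plane. Tilting the plane then changes the area like the reciprocal of a cosine, whose logarithm has second derivative at least 1. We first express this observation as a differential inequality.

For now, let $K$ be strictly convex with $C^\infty$ boundary, and let $B(0,r)\subset K\subset B(0,1)$. Constants in this section depend on $d$ and $r$ only. Fix orthonormal vectors $e_1,e_2$ and let $\theta=e_1\cos\varphi+e_2\sin\varphi$ run through a great circle. Let $\mathcal D$ be the set of $(\varphi,s)\in(\RR/2\pi\mathbb Z)\times\RR$ for which $T_{\theta,s}$ meets the interior of $K$. The area $A(\varphi,s)$ of $K\cap T_{\theta,s}$ is smooth and positive on $\mathcal D$. Define
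\[
u=\partial_s\log A,\qquad v=\partial_\varphi\log A,\qquad \kappa=-\partial_s u .
\]
By Pr\'ekopa's theorem \cite{Prekopa}, the integral of a log-concave function over $T_{\theta,s}$ is a log-concave function of $s$. In particular $\kappa\geq0$.

\begin{lemma}\label{lem_tilt}
At every point of $\mathcal D$ where $|u|\leq2$,
\[
|\partial_\varphi u|\leq C(\kappa+|u|)\qquad\text{and}\qquad \partial_\varphi v\geq 1-C(\kappa+|u|).
\]
\end{lemma}

\begin{proof}
Primes denote derivatives with respect to $s$, and $[\psi]$ denotes the average of a function $\psi$ over $K\cap T_{\theta,s}$. Let $y=\langle x,-e_1\sin\varphi+e_2\cos\varphi\rangle$, $\mu=[y]$ and $q=[y^2]$. Then $|s|\leq 1$ and $\mu^2\leq q\leq1$. For a test function $\chi$ and $j=0,1$ we have
\[
\int\chi(s)A\,[y^j]\dd s=\int_K\chi(\langle x,\theta\rangle)\,y^j\dd x .
\]
Differentiate with respect to $\varphi$, using $\partial_\varphi\langle x,\theta\rangle=y$ and $\partial_\varphi y=-\langle x,\theta\rangle$. This gives $\partial_\varphi A=-(A\mu)'$ and $\partial_\varphi(A\mu)=-sA-(Aq)'$. Hence $v=-\mu'-u\mu$ and $\partial_\varphi^2A=(sA)'+(Aq)''$, so that
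\begin{align}
\partial_\varphi u&=v'=-\mu''+\kappa\mu-u\mu',\label{eq_uphi}\\
\partial_\varphi v&=1+su+q''+2uq'+(u^2-\kappa)q-(\mu'+u\mu)^2.\label{eq_vphi}
\end{align}

We first bound the second derivatives. Fix $(\varphi,s_0)\in\mathcal D$ and let $\psi$ be a smooth concave function on $\RR^d$ which is positive on $K\cap T_{\theta,s_0}$. We claim that
\begin{equation}\label{eq_prekopa}
[\psi]''\leq\kappa\,[\psi]\qquad\text{at } s=s_0.
\end{equation}
Adding a multiple of $\langle x,\theta\rangle-s_0$ to $\psi$ changes neither the assumptions nor the two sides of (\ref{eq_prekopa}), so we may assume $[\psi]'=0$ at $s_0$. On the intersection of $K$ with a thin slab around $T_{\theta,s_0}$ the function $\psi$ is positive and therefore log-concave. By Pr\'ekopa's theorem $\log A+\log[\psi]$ is concave near $s_0$. Its second derivative at $s_0$ is $-\kappa+[\psi]''/[\psi]$, which proves (\ref{eq_prekopa}).

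The choices $\psi=2\pm y$ give $|\mu''|\leq3\kappa$. Next let $l$ be the affine function tangent to $\mu$ at $s_0$, and take $\psi=5-(y-l(\langle x,\theta\rangle))^2$. On the section $1\leq\psi\leq5$, and $[\psi]=5-q+2\mu l-l^2$. Thus $-q''+2\mu\mu''+2\mu'^2\leq5\kappa$ at $s_0$, whence $q''\geq2\mu'^2-11\kappa$. Substituting in (\ref{eq_uphi}) and (\ref{eq_vphi}) we find
\[
|\partial_\varphi u|\leq4\kappa+|u||\mu'|,\qquad
\partial_\varphi v\geq1-12\kappa-|u|(1+2|q'|+2|\mu'|).
\]

It remains to bound $\mu'$ and $q'$. Let $\nu$ be the outer unit normal of $K$, and let $\varsigma$ be the measure on $\partial K\cap T_{\theta,s}$ with density $(1-\langle\nu,\theta\rangle^2)^{-1/2}$ with respect to $(d-2)$-dimensional Hausdorff measure. Differentiation over a moving domain and the divergence theorem in $T_{\theta,s}$ give, respectively,
\[
(A[y^j])'=-\int y^j\langle\nu,\theta\rangle\dd\varsigma\quad(j=0,1,2),\qquad (d-1)A=\int\langle x-s\theta,\nu\rangle\dd\varsigma .
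\]
It follows that $\int\langle x,\nu\rangle\dd\varsigma=(d-1-su)A$. Since $\langle x,\nu\rangle\geq r$ on $\partial K$ and $|u|\leq 2$, the total mass of $\varsigma$ is at most $(d+1)A/r$. Therefore $|\mu'+u\mu|$ and $|q'+uq|$ are at most $(d+1)/r$, and $|\mu'|,|q'|\leq C$.
\end{proof}

We now split the planes according to the size of $u$ and $v$ and integrate by parts, as in the proof of van der Corput's lemma \cite[Chapter VIII]{Stein}.

\begin{theorem}[Regularity]\label{thm_regularity}
Let $K\subset\RR^d$ be any convex body. Then $G_K$ and $G_K^S$ are absolutely continuous, and $\epsilon$ has a density $f_\epsilon$. For all Borel sets $B\subset\RR$ and all $h>0$,
\begin{equation}\label{eq_regularity}
\int_Bf_\epsilon(x)\dd x\leq C\sqrt{|B|}\qquad\text{and}\qquad\Vert f_\epsilon(\cdot+h)-f_\epsilon\Vert_1\leq C\sqrt h,
\end{equation}
where $C$ depends only on $d$ and on the ratio of the circumradius to the inradius of $K$.
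\end{theorem}

\begin{proof}
We show that for every $\chi\in C^1(\RR)$ with $\chi$ and $\chi'$ bounded,
\begin{equation}\label{eq_interpolation}
|\EE\,\chi'(\log Z)|\leq C\sqrt{\Vert\chi\Vert_\infty\Vert\chi'\Vert_\infty}.
\end{equation}

First let $K$ be as in Lemma \ref{lem_tilt}. Let $0<\eta\leq1$ and $\beta(x)=\beta_1(x/\eta)$, where $\beta_1:\RR\to[0,1]$ is a fixed smooth function equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Where $|u|\leq2$, log-concavity gives $A(\varphi,s)\geq e^{-2}A(\varphi,0)\geq c$. By strict convexity $A$ tends to zero at the boundary of $\mathcal D$. So $\beta(u)$ has compact support in $\mathcal D$, and integrating by parts in $\varphi$ against $\beta(u)$ produces no boundary terms. All double integrals below are over $\mathcal D$.

Put $W=\kappa+|u|$. For fixed $\varphi$ the function $u$ is non-increasing on an interval of length at most 2, so that $\int W\one\{|u|\leq2\eta\}\dd s\leq8\eta$. Together with the first inequality of Lemma \ref{lem_tilt} this yields
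\begin{equation}\label{eq_strip}
\iint\beta(u)W\leq C\eta,\qquad\iint|\partial_\varphi(\beta(u))|\leq C .
\end{equation}
The second inequality of the lemma implies $1+|\partial_\varphi v|\leq2\partial_\varphi v+CW$ where $|u|\leq 2$. Let $b\geq0$ be bounded, continuous and integrable on $\RR$. Then $b(v)\partial_\varphi v$ is the $\varphi$-derivative of $\int_0^vb$, which is bounded by $\Vert b\Vert_1$. Integrating by parts and using (\ref{eq_strip}),
\begin{equation}\label{eq_key}
\iint\beta(u)\,b(v)\,(1+|\partial_\varphi v|)\leq C(\Vert b\Vert_1+\eta\Vert b\Vert_\infty).
\end{equation}

Let $k(x)=(1-\beta(x))/x$ with $k(0)=0$. Then $\Vert k\Vert_\infty+\Vert k'\Vert_1+\eta\Vert k'\Vert_\infty\leq C/\eta$ and
\[
1=u\,k(u)+\beta(u)\,v\,k(v)+\beta(u)\beta(v).
\]
Multiply by $\chi'(\log A)$ and integrate over $\mathcal D$. The first term gives $\iint k(u)\,\partial_s(\chi(\log A))$. Since $u$ is monotone in $s$, integration by parts in $s$ bounds its absolute value by
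\[
2\pi\Vert\chi\Vert_\infty(2\Vert k\Vert_\infty+\Vert k'\Vert_1)\leq C\Vert\chi\Vert_\infty/\eta .
\]
The second term gives
\[
\iint\beta(u)k(v)\,\partial_\varphi(\chi(\log A))=-\iint\chi(\log A)\big(k(v)\,\partial_\varphi(\beta(u))+\beta(u)k'(v)\,\partial_\varphi v\big).
\]
Its absolute value is at most $C\Vert\chi\Vert_\infty/\eta$, by (\ref{eq_strip}) and by (\ref{eq_key}) with $b=|k'|$. The third term contributes at most $C\eta\Vert\chi'\Vert_\infty$, by (\ref{eq_key}) with $b=\beta$.

The uniform distribution on $\Sph^{d-1}$ is an average of uniform distributions on great circles, and each $\mathcal D$ has measure at least $4\pi r$. Averaging over $e_1,e_2$ we obtain
\[
|\EE\,\chi'(\log Z)|\leq C\big(\Vert\chi\Vert_\infty/\eta+\eta\Vert\chi'\Vert_\infty\big).
\]
If $\Vert\chi\Vert_\infty<\Vert\chi'\Vert_\infty$, the choice $\eta^2=\Vert\chi\Vert_\infty/\Vert\chi'\Vert_\infty$ gives (\ref{eq_interpolation}). Otherwise (\ref{eq_interpolation}) is trivial.

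Now let $K$ be arbitrary. Translating and scaling $K$ only shifts $\log Z$. We may thus assume $B(0,2r)\subset K\subset B(0,1/2)$, with $r$ depending only on the ratio of the radii. The body $K$ is a Hausdorff limit of strictly convex bodies with $C^\infty$ boundary \cite[Section 3.4]{Schneider}, and these eventually lie between $B(0,r)$ and $B(0,1)$. The section areas and the hitting indicators converge for every plane which does not support $K$, hence for almost every plane. So the laws of $\log Z$ converge weakly, and (\ref{eq_interpolation}) holds for $K$. After a change of $C$ it also holds with $\epsilon=\log Z/(d-1)$ in place of $\log Z$.

Let $B$ be open with $|B|<\infty$, and let $0\leq\psi\leq\one_B$ be continuous. Taking $\chi(x)=\int_{-\infty}^x\psi$ gives $\EE\psi(\epsilon)\leq C\sqrt{|B|}$. Hence $\PP(\epsilon\in B)\leq C\sqrt{|B|}$ for open sets, and by outer regularity for all Borel sets. In particular $\epsilon$, $S_K$ and $Z$ have densities. Finally, for continuous $\psi$ with $|\psi|\leq1$, take $\chi(x)=\int_{x-h}^{x}\psi$. Then $\Vert\chi\Vert_\infty\leq h$ and $\Vert\chi'\Vert_\infty\leq2$, so that $|\int\psi(x)(f_\epsilon(x)-f_\epsilon(x+h))\dd x|\leq C\sqrt h$. Taking the supremum over $\psi$ completes the proof.
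\end{proof}

Applied to $B=\{f_\epsilon>t\}$, the first bound in (\ref{eq_regularity}) gives $t|B|\leq C\sqrt{|B|}$, and therefore
\begin{equation}\label{eq_tail}
\int f_\epsilon\,\one\{f_\epsilon>t\}\leq C/t,\qquad t>0.
\end{equation}
So $f_\epsilon\in L^p$ for all $1\leq p<2$.

\begin{example}[Wicksell's corpuscle problem]
If $K$ is a ball, then $S_K=s_{\max}\sqrt{1-U^2}$ with $U$ uniform on $(0,1)$. Thus $\PP(\epsilon>\log s_{\max}-h)=\sqrt{1-e^{-2h}}$, while $\epsilon\leq\log s_{\max}$. Neither exponent in (\ref{eq_regularity}) can be improved, and $f_\epsilon\notin L^2$.
\end{example}

\section{Identifiability of the size distribution}\label{sec_identifiability}
The argument in this section is that of \cite[Theorem 2]{JJV}, written on the logarithmic scale. What we add is that the negative moment assumed there always exists.

\begin{theorem}[Identifiability]\label{thm_identifiability}
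For every convex body $K$ the real zeros of $\Phi_K$ are isolated, and $F_S$ determines $H$.
\end{theorem}

\begin{proof}
The variable $\epsilon$ is bounded above, and $\PP(\epsilon\leq x)\leq e^x/\tau$ by Lemma \ref{lem_basic}. Hence $z\mapsto\EE(e^{z\epsilon})$ is analytic for $\Re z>-1$. It equals 1 at the origin, so its zeros are isolated. The identity $\EE(e^{itY})=\Phi_K(t)\EE(e^{itX})$ therefore determines the characteristic function of $X$ on a dense set, and by continuity everywhere. This determines $H^b$, and (\ref{eq_bias}) then determines $H$.
\end{proof}

\section{Consistency of the estimator for arbitrary shapes}\label{sec_consistency}
By Theorem \ref{thm_regularity} the likelihood of \cite{JJV} makes sense for every convex body. Fix any Borel version $g_K^S$ of the density of $S_K$ which is finite everywhere and satisfies $g_K^S(1)>0$, and let $f_\epsilon(x)=e^xg_K^S(e^x)$. We scale the reference body so that
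\[
a_{\max}>1 .
\]
This only fixes the unit in which sizes are measured; see also Remark \ref{rem_scale}. The density of $S$ is
\begin{equation}\label{eq_density}
f_S(s)=\int_0^\infty g_K^S\Big(\frac s\lambda\Big)\frac1\lambda\dd H^b(\lambda).
\end{equation}
The maximum likelihood estimator (MLE) $\hat H_n^b$ is any maximizer of $\sum_{i=1}^n\log f_S(S_i)$ over the distributions $H^b$ concentrated on $\{S_1,\dots,S_n\}$. A maximizer exists by compactness, and the maximum is finite because $g_K^S(1)>0$. Let $\hat f_n^S$ be the density (\ref{eq_density}) with $\hat H_n^b$ in place of $H^b$, and let $\hat F_n^S$ be its distribution function. All statements below hold simultaneously for all choices of maximizers.

We work with $Y_i=\log S_i$ and their empirical measure $\PP_n$. For a probability measure $P$ on $\RR$ let $f_P(y)=\int f_\epsilon(y-x)\dd P(x)$. Let $f$ be the density of $Y$, obtained when $P$ is the law of $X$. Let $\mathcal F_n$ be the set of probability measures on $\{Y_1,\dots,Y_n\}$. Taking logarithms changes the log-likelihood by a constant. So the image $\hat P_n$ of $\hat H_n^b$ maximizes $\PP_n\log f_P$ over $\mathcal F_n$. Write $\hat f_n=f_{\hat P_n}$. Differentiating along the segment from $\hat P_n$ to $Q$ gives
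\begin{equation}\label{eq_score}
\PP_n(f_Q/\hat f_n)\leq1\qquad\text{for all }Q\in\mathcal F_n.
\end{equation}

Since $f_\epsilon$ may be unbounded, $\hat f_n$ could have high and narrow peaks at the observations. To control these we compare mixtures with their histograms. Fix $\gamma\in(0,1/4)$ and define
\[
\delta_n=n^{-\gamma},\qquad\rho_n=\inf_{L\geq1}\big\{L\delta_n+\PP(|X|>L)+\PP(|Y|>L)\big\}.
\]
Then $\delta_n\leq\rho_n\to0$. Partition $\RR$ into bins $I_l=[l\delta_n^2,(l+1)\delta_n^2)$, $l\in\mathbb Z$, and let $\Pi$ be the operator which replaces a function by its average on each bin. With $h=\delta_n^2$ we have $\Vert w-\Pi w\Vert_1\leq h^{-1}\int_{-h}^h\Vert w(\cdot+t)-w\Vert_1\dd t$. Theorem \ref{thm_regularity} thus shows that for every probability measure $P$,
\begin{equation}\label{eq_histogram}
\Vert f_P-\Pi f_P\Vert_1\leq C\delta_n,\qquad\Pi f_P\leq C/\delta_n .
\end{equation}
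Put $\bar f=\Pi f$, which is almost surely positive at all observations, and define
\[
\Vert w\Vert_{(n)}=\PP_n\min\{1,|w|/\bar f\},\qquad e_n=\sum_l|\PP_n(I_l)-\PP(Y\in I_l)|.
\]
The proof of the next lemma is in Appendix \ref{app_proofs}.

\begin{lemma}\label{lem_sieve}
With probability one, the following hold for all large $n$:
\begin{enumerate}
\item $e_n\leq C\rho_n$.
\item $\Vert f_P-\Pi f_P\Vert_{(n)}\leq C\rho_n$ for all $P\in\mathcal F_n$.
\item There is a $Q\in\mathcal F_n$ with $\Vert f_Q-f\Vert_1\leq C\rho_n$.
\end{enumerate}
\end{lemma}

We can now prove the main result. The use of convexity to replace the likelihood ratio by a bounded function goes back to \cite{Pfanzagl} and \cite{Geer}.

\begin{theorem}[Consistency of $\hat H_n^b$]\label{thm_consistency}
Let $K\subset\RR^d$ be any convex body, scaled so that $a_{\max}>1$, and let $H$ be any size distribution. With probability one,
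\begin{equation}\label{eq_L1}
\Vert\hat f_n^S-f_S\Vert_1\leq C\sqrt{\rho_n}\qquad\text{for all large } n,
\end{equation}
and $\hat H_n^b(\lambda)\to H^b(\lambda)$ at every continuity point $\lambda$ of $H^b$. If $H$ is continuous, then with probability one $\Vert\hat H_n^b-H^b\Vert_\infty\to0$.
\end{theorem}

\begin{proof}
Let $n$ and $Q$ be as in Lemma \ref{lem_sieve}. Define $\psi(a,b)=a/(a+b)$ for $a,b\geq0$, with $\psi(0,0)=0$. Since $x/(1+x)$ is concave and increasing, (\ref{eq_score}) and Jensen's inequality give $\PP_n\psi(f_Q,\hat f_n)\leq1/2$. If $a+b>0$ and $a'>0$, then
\[
|\psi(a,b)-\psi(a',b')|=\frac{|a(b'-b)+b(a-a')|}{(a+b)(a'+b')}\leq\min\Big\{1,\frac{|a-a'|+|b-b'|}{a'}\Big\}.
\]
As $\hat f_n$ and $\bar f$ are positive at the observations, it follows that
\begin{equation}\label{eq_basic}
\PP_n\psi(\bar f,\Pi\hat f_n)\leq\tfrac12+\Vert f_Q-\Pi f_Q\Vert_{(n)}+\Vert\Pi f_Q-\bar f\Vert_{(n)}+\Vert\hat f_n-\Pi\hat f_n\Vert_{(n)} .
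\end{equation}
If $w$ is constant on the bins and has values in $[0,1]$, then $|\PP_nw-\int\bar fw|\leq e_n$. In particular $\Vert\Pi f_Q-\bar f\Vert_{(n)}\leq e_n+\Vert f_Q-f\Vert_1$. Applying the same observation to the left side of (\ref{eq_basic}), Lemma \ref{lem_sieve} yields
\[
\int\frac{\bar f^2}{\bar f+\Pi\hat f_n}\leq\frac12+C\rho_n .
\]
For probability densities $p$ and $q$, expanding the square and applying the Cauchy--Schwarz inequality gives
\[
\int\frac{p^2}{p+q}-\frac12=\frac14\int\frac{(p-q)^2}{p+q}\geq\frac18\Vert p-q\Vert_1^2 .
\]
Hence $\Vert\bar f-\Pi\hat f_n\Vert_1\leq C\sqrt{\rho_n}$, and by (\ref{eq_histogram}) also $\Vert f-\hat f_n\Vert_1\leq C\sqrt{\rho_n}$. This is (\ref{eq_L1}), since the $L^1$-distance is invariant under the change of variables.

Consequently $\Phi_K(t)\int e^{itx}\dd\hat P_n(x)\to\Phi_K(t)\EE(e^{itX})$ for all $t$. So the characteristic functions of $\hat P_n$ converge to that of $X$ wherever $\Phi_K\neq0$. This includes a neighborhood of the origin, which makes $(\hat P_n)$ tight, as in the proof of L\'evy's continuity theorem. By Theorem \ref{thm_identifiability} it also includes a dense set, so every weak limit point is the law of $X$. Thus $\hat H_n^b$ converges weakly to $H^b$. Weak convergence to a continuous distribution function is uniform.
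\end{proof}

\begin{remark}\label{rem_scale}
The normalization in \cite{JJV} is $a_{\max}\geq1$. If $a_{\max}=1$, the support of $X$ is still contained in that of $Y$. The measure $Q$ constructed in the proof of Lemma \ref{lem_sieve} then satisfies $\Vert f_Q-f\Vert_1\to0$ by dominated convergence. As the normalization is used nowhere else, the convergence of $\hat H_n^b$ persists in this case. Continuity of $H$ is necessary for uniform convergence, because almost surely no observation falls on an atom of $H^b$.
\end{remark}

\section{Rates of convergence}\label{sec_rates}
Particles contained in a bounded specimen have bounded sizes. In that case (\ref{eq_L1}) can be turned into a rate for $\hat H_n^b$ by comparing moments, a method used for instance in \cite{KV}. We need two classical facts on polynomials of degree at most $J\geq 1$ on $[0,1]$. By Jackson's theorem \cite[Chapter 7]{DL}, every 1-Lipschitz function is within $C/J$ of such a polynomial in supremum norm. By Freud's theorem on one-sided approximation \cite{Freud}, for each $x\in[0,1]$ there are such polynomials with $p_-\leq\one_{[0,x]}\leq p_+$ and $\int_0^1(p_+-p_-)\leq C/J$. Both constants are absolute.

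\begin{theorem}[A rate for every shape]\label{thm_rate}
Let $K$ be any convex body with $a_{\max}>1$, and suppose that $H(\lambda_0)=1$ for some $\lambda_0<\infty$. With probability one, $\Vert\hat f_n^S-f_S\Vert_1=O(n^{-\alpha})$ for every $\alpha<1/8$, and
\[
\int_0^\infty|\hat H_n^b(\lambda)-H^b(\lambda)|\dd\lambda=O(1/\log n).
\]
If in addition $H$ has a bounded density, then with probability one $\Vert\hat H_n^b-H^b\Vert_\infty=O(1/\log n)$.
\end{theorem}

\begin{proof}
Both $X$ and $\epsilon$ are bounded above. Moreover $H^b(\lambda)\leq\lambda/\EE(\Lambda)$ and $G_K^S(z)\leq z/\tau$. Hence $\PP(|X|>L)+\PP(|Y|>L)\leq Ce^{-L/2}$, and $\rho_n=O(n^{-\gamma}\log n)$. Since $\gamma<1/4$ is arbitrary, the first claim follows from (\ref{eq_L1}).

The distributions $H^b$ and $\hat H_n^b$ are concentrated on $(0,\lambda_1]$, where $\lambda_1=\lambda_0s_{\max}$. Let $\nu_n$ be the image of the signed measure $\hat H_n^b-H^b$ under $\lambda\mapsto\lambda/\lambda_1$. By (\ref{eq_model}) and Jensen's inequality, for all integers $j\geq0$,
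\[
\Big|\int_0^1x^j\dd\nu_n(x)\Big|=\frac{\big|\int_0^{\lambda_1s_{\max}}s^j(\hat f_n^S-f_S)(s)\dd s\big|}{\lambda_1^j\,\EE(S_K^j)}\leq\Big(\frac{s_{\max}}{\EE(S_K)}\Big)^j\Vert\hat f_n^S-f_S\Vert_1 .
\]
The absolute values of the coefficients of a polynomial $p$ of degree at most $J$ sum to at most $C^J\int_0^1|p|$, as one sees by expanding in the Legendre polynomials of $[0,1]$. Take $\alpha=1/9$ and $J=\lfloor c\log n\rfloor$ with $c$ small. Then for all large $n$ and all such $p$,
\begin{equation}\label{eq_poly}
\Big|\int p\dd\nu_n\Big|\leq n^{-1/10}\int_0^1|p(x)|\dd x.
\end{equation}
The integral of $|\hat H_n^b-H^b|$ equals $\lambda_1\sup\int\psi\dd\nu_n$, the supremum being over 1-Lipschitz $\psi$ with $\psi(0)=0$. By Jackson's theorem and (\ref{eq_poly}) it is at most $C/J+Cn^{-1/10}$.

If $H$ has a bounded density, then so does $H^b$. With $p_+$ as in Freud's theorem,
\[
\hat H_n^b(\lambda_1x)-H^b(\lambda_1x)\leq\int p_+\dd\nu_n+C\int_0^1(p_+-\one_{[0,x]})\leq Cn^{-1/10}+C/J,
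\]
uniformly in $x\in[0,1]$. The lower bound follows in the same way with $p_-$.
\end{proof}

One might hope that convexity forces a polynomial rate. It does not, because $\Phi_K$ can be extremely small on long intervals. The following body is constructed in Appendix \ref{app_construction}.

\begin{lemma}\label{lem_gaps}
There is an origin-symmetric convex body of revolution $K\subset\RR^3$, with $C^\infty$ boundary of positive curvature, and there are numbers $\omega_N\to\infty$, such that for all $N\in\NN$,
\[
|\Phi_K(t)|\leq\omega_N^{-N}\qquad\text{whenever }|t-\omega_N|\leq\sqrt{\omega_N}.
\]
The radial function of $K$ can be taken arbitrarily close to 1 in the $C^\infty$ topology.
\end{lemma}

It is known that zeros of the characteristic function of the noise can slow down deconvolution, see for example \cite{HM}. Here Le Cam's two-point method \cite[Chapter 2]{Tsybakov} gives the following.

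\begin{theorem}[No polynomial rate]\label{thm_lower}
Let $K$ be as in Lemma \ref{lem_gaps}. Let $q\in\NN$ and let $h_0\in C^\infty(\RR)$ be a probability density supported in $[1,2]$. Let $\mathcal H$ be the class of all $H^b$ with a density $h$ supported in $[1,2]$ such that $\Vert h-h_0\Vert_{C^q}\leq1$. Then for every $\alpha>0$,
\[
\limsup_{n\to\infty}\ \inf_{\tilde H_n}\ \sup_{H^b\in\mathcal H}\PP\Big(\int_1^2|\tilde H_n(\lambda)-H^b(\lambda)|\dd\lambda\geq n^{-\alpha}\Big)\geq\frac12,
\]
where the infimum is over all estimators based on $S_1,\dots,S_n$. The same holds for the supremum distance.
\end{theorem}

\begin{proof}
Let $p_0$ be the density of $X$ corresponding to $h_0$, and let $\beta\neq0$ be a smooth function with compact support in $\{p_0>0\}$. Let $\omega$ run through the sequence $(\omega_N)$ and put
\[
\Delta_\omega(x)=\omega^{-q-2}\frac{\mathrm d}{\mathrm dx}\big(\beta(x)\sin\omega x\big).
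\]
This function has integral zero and tends to zero in $C^q$. So for large $\omega$ the function $p_0+\Delta_\omega$ is the density of $X$ for a member of $\mathcal H$. Its distribution function differs from that of $h_0$ by $\omega^{-q-2}\beta(\log\lambda)\sin(\omega\log\lambda)$, which has $L^1$-norm at least $c\,\omega^{-q-2}$.

The Fourier transform of $\Delta_\omega$ is uniformly bounded. Since that of $\beta$ decays faster than any power, its absolute integral outside the two intervals $|t\pm\omega|\leq\sqrt\omega$ is $O(\omega^{-j})$ for every $j$. On these intervals Lemma \ref{lem_gaps} applies. By Fourier inversion, $\Vert f_\epsilon*\Delta_\omega\Vert_\infty=O(\omega^{-j})$ for every $j$. By Lemma \ref{lem_basic}, the integral of $|f_\epsilon*\Delta_\omega|$ outside $[-\omega,\omega]$ is $O(e^{-\omega})$. Hence $\Vert f_\epsilon*\Delta_\omega\Vert_1=O(\omega^{-j})$ for every $j$.

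Take $n=\lceil\omega^{(q+3)/\alpha}\rceil$. The total variation distance between the two laws of the sample is at most $n\Vert f_\epsilon*\Delta_\omega\Vert_1$, which tends to zero. The two members of $\mathcal H$ are eventually at distance at least $2n^{-\alpha}$, so no estimate is at distance less than $n^{-\alpha}$ from both. The two error probabilities therefore sum to at least $1-o(1)$. The supremum distance dominates the integral over $[1,2]$.
\end{proof}

\section{Data-driven regularization of the estimator}\label{sec_truncation}
To estimate $H$ one has to integrate the unbounded function $1/\lambda$ against $\hat H_n^b$. In \cite{JJV} it is proposed to discard the mass below a level $t_n$. The resulting estimator is shown there to be consistent if $H$ is continuous, $t_n\to0$ and $\Vert\hat H_n^b-H^b\Vert_\infty=o(t_n)$. This condition involves the unknown $H^b$. We use instead the observable lack of fit. Let $\bar F_n^S$ be the empirical distribution function of $S_1,\dots,S_n$, and define
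\[
D_n=\Vert\hat F_n^S-\bar F_n^S\Vert_\infty+n^{-1/3},\qquad t_n=\frac1{\log(2+1/D_n)},
\]
\[
\hat m_n=\int_{(t_n,\infty)}\frac1x\dd\hat H_n^b(x),\qquad\hat H_n(\lambda)=\frac1{\hat m_n}\int_{(t_n,\lambda]}\frac1x\dd\hat H_n^b(x).
\]
If $\hat m_n=0$, then $\hat H_n$ may be defined arbitrarily.

\begin{theorem}[Consistency of $\hat H_n$]\label{thm_truncation}
Let $K$ be any convex body with $a_{\max}>1$ and let $H$ be any size distribution. With probability one, $\hat m_n\to1/\EE(\Lambda)$ and $\hat H_n(\lambda)\to H(\lambda)$ at every continuity point of $H$. If $H$ is continuous, then with probability one $\Vert\hat H_n-H\Vert_\infty\to0$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm_consistency} and the Dvoretzky--Kiefer--Wolfowitz inequality, we may work on an event of probability one on which $\hat H_n^b\to H^b$ weakly, $D_n\to0$, and $\Vert\hat F_n^S-F_S\Vert_\infty\leq D_n$ for large $n$.

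The function $\Omega(x)=\int_x^\infty z^{-1}g_K^S(z)\dd z$ is non-increasing, and it is positive on $(0,\tau)$. By Lemma \ref{lem_basic}, $g_K^S$ agrees almost everywhere on $(0,\tau)$ with a non-decreasing function $g$. For $0<x<y<\tau$ we thus have $\Omega(x)-\Omega(y)\leq g(y)\log(y/x)$ and $\Omega(y)\geq g(y)\log(\tau/y)$. Therefore
\begin{equation}\label{eq_slow}
\Omega(x)\leq\Omega(y)\,\frac{\log(\tau/x)}{\log(\tau/y)} .
\end{equation}
By (\ref{eq_model}), $\int_x^\infty s^{-1}\dd F_S(s)=\int\lambda^{-1}\Omega(x/\lambda)\dd H^b(\lambda)$, and likewise for $\hat F_n^S$ and $\hat H_n^b$. Take $x_n=\sqrt{D_n}$. The function $s^{-1}\one\{s>x_n\}$ has total variation $2/x_n$, so integration by parts gives
\begin{equation}\label{eq_compare}
\int\frac{\Omega(x_n/\lambda)}\lambda\dd\hat H_n^b(\lambda)\leq\int\frac{\Omega(x_n/\lambda)}\lambda\dd H^b(\lambda)+2\sqrt{D_n}.
\end{equation}
The left side is at least $\Omega(x_n/t_n)\hat m_n$. Since $t_n\to0$ and $\log(1/t_n)=o(\log(1/x_n))$, it follows from (\ref{eq_slow}) that $\Omega(x_n/t_n)\geq(1-o(1))\Omega(x_n)$. On the right side, $\Omega(x_n/\lambda)\leq\Omega(x_n)$ for $\lambda\leq1$. For $\lambda>1$, (\ref{eq_slow}) gives $\Omega(x_n/\lambda)\leq\Omega(x_n)(1+\log\lambda/\log(\tau/x_n))$. As $\log\lambda\leq\lambda$, the integral on the right is at most
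\[
\Omega(x_n)\Big(\frac1{\EE(\Lambda)}+\frac1{\log(\tau/x_n)}\Big).
\]
Dividing (\ref{eq_compare}) by $\Omega(x_n)$, which is bounded away from zero, we find $\limsup\hat m_n\leq1/\EE(\Lambda)$.

The measures $\lambda^{-1}\one\{\lambda>t_n\}\dd\hat H_n^b(\lambda)$ converge vaguely on $(0,\infty)$ to $\mathrm dH/\EE(\Lambda)$. Their masses are $\hat m_n$, so $\liminf\hat m_n\geq1/\EE(\Lambda)$. Hence the masses converge to the mass of the limit, and the convergence is weak. All claims follow.
\end{proof}

\section{Concluding remarks}\label{sec_conclusion}
Convexity of the particles is enough for the likelihood to exist, for the size distribution to be identifiable, and for both $H^b$ and $H$ to be estimated consistently by maximum likelihood. The regularity estimate behind these results is sharp. We do not claim that the exponent $1/8$ in Theorem \ref{thm_rate} is optimal, and for particular shapes $\hat H_n^b$ may converge much faster than $1/\log n$. For the least favorable shape in $\RR^3$, the error is $O(1/\log n)$ and no polynomial rate is attainable, but the exact order remains open. Also, Theorem \ref{thm_truncation} concerns a new truncation level. It does not settle the consistency of the rule of thumb used in the simulations of \cite{JJV}.

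\appendix
\section{Appendix: proofs}\label{app_proofs}

\begin{proof}[Proof of Lemma \ref{lem_basic}]
By Brunn's theorem \cite{Schneider}, $r_\theta(s)=\mathrm{area}(K\cap T_{\theta,s})^{1/(d-1)}$ is concave on the interval of those $s$ for which the section is non-empty. Let $\ell_\theta(z)$ be the measure of the part of this interval where $r_\theta\leq z$. Then $G_K^S(z)$ is a constant multiple of $\int\ell_\theta(z)\dd\theta$. The function $\ell_\theta$ is non-decreasing, vanishes at 0, and is convex on $[0,\max r_\theta)$. As $K$ contains a ball, $\tau=\inf_\theta\max r_\theta$ is positive. So $G_K^S$ is convex on $[0,\tau)$. Together with $G_K^S(0)=0$ and $G_K^S\leq1$, this proves the first statement.

The section area is continuous at planes which meet the interior of $K$. Hence $V=\{\theta:\max r_\theta>z_1\}$ is open, and it is non-empty. The body $K$ has at most countably many faces of dimension $d-1$. So for almost all $\theta$ the function $r_\theta$ tends to zero at the ends of its interval, and then $\ell_\theta(z_0)>0$. For $\theta\in V$, convexity gives $\ell_\theta(z')-\ell_\theta(z)\geq(z'-z)\ell_\theta(z_0)/z_0$. Integrating over $V$ proves the second statement.
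\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_sieve}]
Write $\delta=\delta_n$ and choose $L=L_n\geq1$ with $L\delta+\PP(|X|>L)+\PP(|Y|>L)\leq2\rho_n$. By ``eventually'' we mean almost surely for all large $n$. Each such claim below follows from the Borel--Cantelli lemma.

\emph{Statement 1.} At most $4L/\delta^2$ bins meet $[-L,L]$. By the Cauchy--Schwarz inequality and $n\delta^4\geq1$,
\[
\EE(e_n)\leq\sqrt{4L/(n\delta^2)}+2\PP(|Y|>L)\leq C\rho_n .
\]
Changing one observation changes $e_n$ by at most $2/n$. McDiarmid's inequality gives $\PP(e_n>\EE(e_n)+\delta)\leq e^{-n\delta^2/2}$, which is summable.

\emph{Statement 2.} Put $M=M_n=n\delta/\log n$. Call an index $i\leq n$ exceptional if
\begin{itemize}
\item[(a)] $f(Y_i)<\delta$ or $f(Y_i)>2\bar f(Y_i)$, or
\item[(b)] $f(Y_i)\geq\delta$ and $f_\epsilon(Y_i-Y_j)>Mf(Y_i)$ for some $j\neq i$, $j\leq n$.
\end{itemize}
The probability of (a) is at most $2L\delta+\PP(|Y|>L)+2\Vert f-\bar f\Vert_1\leq C\rho_n$. By Hoeffding's inequality, eventually at most $Cn\rho_n$ indices satisfy (a).

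For (b), note that by (\ref{eq_tail}), for all $x\in\RR$ and all $a,b>0$,
\[
\PP\big(f(Y)\geq a,\ f_\epsilon(Y-x)>bf(Y)\big)\leq\frac1b\int f_\epsilon\,\one\{f_\epsilon>ab\}\leq\frac C{ab^2}.
\]
Let $N$ be a large power of 2. Let $U_N$ count the pairs $i\neq j$ in $\{1,\dots,2N\}$ with $f(Y_i)\geq\delta_{2N}$ and $f_\epsilon(Y_i-Y_j)>M_Nf(Y_i)$. For $N\leq n\leq2N$, at most $U_N$ indices satisfy (b). By Markov's inequality,
\[
\PP(U_N>N\delta_N)\leq\frac{CN}{\delta_N\delta_{2N}M_N^2}\leq\frac{C\log^2N}{N^{1-4\gamma}},
\]
which is summable over the powers of 2. Since $N\delta_N\leq n\delta_n$, eventually at most $Cn\rho_n$ indices are exceptional.

Let $w_x=f_\epsilon(\cdot-x)-\Pi(f_\epsilon(\cdot-x))$ and $W_{ij}=|w_{Y_j}(Y_i)|/f(Y_i)$. Suppose that $i$ is not exceptional and $n$ is large. Then $W_{ij}\leq M$ for all $j\leq n$, including $j=i$. Indeed, by (\ref{eq_histogram}) both $\Pi(f_\epsilon(\cdot-x))$ and $f_\epsilon(0)$ are at most $C/\delta\leq M\delta$. Hence, for all $P\in\mathcal F_n$ at once,
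\[
\Vert f_P-\Pi f_P\Vert_{(n)}\leq\frac{\#\{\text{exceptional indices}\}}n+\max_{j\leq n}\frac2n\sum_{i=1}^n\min\{M,W_{ij}\}.
\]
The term $i=j$ contributes at most $2M/n\leq2\delta$. Given $Y_j$, the variables $V_i=\min\{M,W_{ij}\}$, $i\neq j$, are independent with values in $[0,M]$. By (\ref{eq_histogram}) their mean is at most $\Vert w_{Y_j}\Vert_1\leq C_0\delta$. Since $e^x\leq1+2x$ on $[0,1]$, we have $\EE(e^{V_i/M}\mid Y_j)\leq e^{2C_0\delta/M}$. Therefore
\[
\PP\Big(\sum_{i\neq j}V_i>(2C_0+3)n\delta\Big)\leq e^{-3n\delta/M}=n^{-3}.
\]
After a union bound over $j$ this is still summable, which proves statement 2.

\emph{Statement 3.} Since $s_{\max}>1$, Lemma \ref{lem_basic} provides $b,c>0$ with $f_\epsilon\geq c$ almost everywhere on $[-b,b]$. Partition $\RR$ into intervals of length $b$, and call such an interval $J$ heavy if $\PP(X\in J)\geq\delta$. The probability that $X$ lies in no heavy interval is at most $(2L/b+2)\delta+\PP(|X|>L)\leq C\rho_n$.

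Cut each heavy interval into pieces of length between $\delta^2/2$ and $\delta^2$. There are at most $C\delta^{-3}$ pieces, and each contains $Y$ with probability at least $c\delta^3/2$. The probability that some piece contains no observation is at most $C\delta^{-3}e^{-cn\delta^3/2}$, which is summable. Let $Q$ be the image of the law of $X$ under a measurable map which sends each point to a nearest observation. Eventually this map moves the points of heavy intervals by at most $\delta^2$. By (\ref{eq_regularity}), $\Vert f_Q-f\Vert_1\leq C\delta+C\rho_n\leq C\rho_n$.
\end{proof}

\section{Appendix: construction of an unfavorable shape}\label{app_construction}

\begin{proof}[Proof of Lemma \ref{lem_gaps}]
We prescribe the areas of the central sections of $K$. Small perturbations of these areas cancel $\Phi_K$ near one high frequency at a time.

\emph{Step 1: a family of bodies.} Let $\mathcal E$ be the Fr\'echet space of smooth even functions on $\Sph^2$ which are invariant under rotations about the third axis. We also regard them as functions of the polar angle $\alpha\in[0,\pi/2]$. The Funk transform $\mathcal R\psi(\theta)=\int_{\Sph^2\cap\theta^\perp}\psi$ is a continuous linear bijection of the space of smooth even functions and commutes with rotations \cite[Appendix C]{Gardner}. By the open mapping theorem it restricts to a homeomorphism of $\mathcal E$.

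For $m\in\mathcal E$ with $\mathcal R^{-1}e^{2m}>0$, let $K_m$ be the origin-symmetric star body with radial function $(2\mathcal R^{-1}e^{2m})^{1/2}$. Its section areas $A(\theta,s)$ satisfy $A(\theta,0)=e^{2m(\theta)}$. Let $\mathcal U$ be the set of such $m$ for which $K_m$ is convex with positive curvature and $\partial_s^2A(\theta,0)<0$ for all $\theta$. This set is open in $\mathcal E$. It contains the constant $m_0=\frac12\log\pi$, which corresponds to the unit ball. Write $\Phi_m$ for $\Phi_{K_m}$.

\emph{Step 2: a formula for $\Phi_m$.} We claim that for $m\in\mathcal U$, $t\geq1$ and all $j,l\geq0$,
\begin{equation}\label{eq_symbol}
\Phi_m(t)=\frac1{\sqrt t}\int_0^{\pi/2}e^{itm(\alpha)}a_m(\alpha,t)\dd\alpha,\qquad
\big|\partial_\alpha^l(t\partial_t)^j\big(a_m(\alpha,t)-e^{-i\pi/4}w_m(\alpha)\big)\big|\leq\frac{C_{j,l}}{\sqrt t}.
\end{equation}
Here $a_m$ and $w_m$ are smooth and depend continuously on $m$ together with their derivatives, $w_m>0$ on $(0,\pi/2]$, and the constants are uniform on compact subsets of $\mathcal U$.

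Let $b=b(\theta)$ be the support function of $K_m$. For $s\leq b$ close to $b$, the Morse lemma with parameters gives a smooth positive Jacobian $\mathcal J$ such that
\[
A(\theta,s)=\int_{|\xi|^2\leq b-s}\mathcal J(\theta,\xi)\dd\xi=(b-s)\int_{|\xi|\leq1}\mathcal J(\theta,\sqrt{b-s}\,\xi)\dd\xi ,
\]
where $\xi\in\RR^2$. By Whitney's theorem \cite{Whitney}, a smooth function which is even in one variable is a smooth function of the square of that variable. So $A$ is smooth up to $s=b$, with $\partial_sA<0$ there. Moreover $A$ is even in $s$ with $\partial_s^2A(\theta,0)<0$, so Brunn's theorem gives $\partial_sA<0$ on $(0,b)$. Hence
\[
y=\operatorname{sign}(s)\sqrt{1-A(\theta,s)/A(\theta,0)}
\]
defines an odd diffeomorphism of $[-b,b]$ onto $[-1,1]$, and $\partial s/\partial y=\sigma(\theta,y^2)$ with $\sigma$ smooth and positive on $\Sph^2\times[0,1]$. Substituting $1-y^2=e^{-2x}$ gives
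\[
\int_{-b}^bA^{it/2}\dd s=e^{itm(\theta)}\int_0^\infty\frac{e^{-itx}}{\sqrt x}B(\theta,x)\dd x,\qquad
B(\theta,x)=2e^{-2x}\sigma(\theta,1-e^{-2x})\sqrt{\frac x{1-e^{-2x}}}.
\]
The function $B$ is smooth for $x\geq0$, positive at $x=0$, and all its derivatives are $O(e^{-x})$. The operations leading from $m$ to $\sigma$ are continuous in the $C^\infty$ topology, so these bounds are uniform on compact subsets of $\mathcal U$.

For any smooth $B$ with these bounds,
\[
\sqrt t\int_0^\infty\frac{e^{-itx}}{\sqrt x}B(\theta,x)\dd x=\sqrt\pi\,e^{-i\pi/4}B(\theta,0)+O(t^{-1/2}).
\]
Indeed, the part $B(\theta,0)e^{-x}$ of $B$ contributes $B(\theta,0)\sqrt{\pi t/(1+it)}$, and the remainder can be integrated by parts once. Applying $t\partial_t$ to the left side replaces $B$ by $-x\partial_xB$, which vanishes at $x=0$ and also decays exponentially with all its derivatives. Derivatives in $\theta$ act on $B$ only. Integrating over the sphere and normalizing gives (\ref{eq_symbol}), with $w_m$ a positive multiple of $B(\theta,0)\sin\alpha$.

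\emph{Step 3: staircases.} Fix a smooth function $\Sigma$ which equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$, has positive derivative on $(0,1)$, and satisfies $\Sigma(x)=1-\Sigma(1-x)=e^{-1/x}$ for small $x>0$. A staircase is a finite sum
\[
m(\alpha)=c_0+\sum_kc_k\,\Sigma\Big(\frac{\alpha-\alpha_k}{\eta_k}\Big),\qquad c_k\neq0,\quad \eta_k>0,
\]
whose ramps $[\alpha_k,\alpha_k+\eta_k]$ are pairwise disjoint and lie in $(0,\pi/2)$. The closures of the remaining intervals of $[0,\pi/2]$ are called its plateaus. Staircases belong to $\mathcal E$, and $m_0$ is a staircase. In Steps 4 and 5 we prove the following.

\smallskip
\noindent\emph{Claim. Let $m\in\mathcal U$ be a staircase and $N\in\NN$. For all large $\omega$ there is a staircase $m_\omega$, with $m_\omega\to m$ in $\mathcal E$ as $\omega\to\infty$, such that}
\begin{equation}\label{eq_gap}
\max_{|t-\omega|\leq\sqrt\omega}|\Phi_{m_\omega}(t)|<\omega^{-N}.
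\end{equation}

\emph{Step 4: the perturbations.} Let $\Gamma(x)=((ix)^je^{ix})_{0\leq j<2N}\in\CC^{2N}$. The origin is interior to the convex hull of $\Gamma(\RR)$. Otherwise there would be a non-zero complex polynomial $p$ with $\Re(p(x)e^{ix})\geq0$ on $\RR$, and the leading term of $p$ shows this to be impossible. So the origin is interior to the convex hull of finitely many points $\Gamma(x_1),\dots,\Gamma(x_R)$. It follows that there are $\varrho>0$ and continuous, strictly positive weights $p_1(\zeta),\dots,p_R(\zeta)$ with sum 1 such that
\[
\sum_kp_k(\zeta)\Gamma(x_k)=\zeta\qquad\text{for all }\zeta\in\CC^{2N}\text{ with }|\zeta|\leq\varrho .
\]

Let $P$ be a plateau of $m$ and $W_P=\int_Pw_m>0$. Divide $P$ into consecutive intervals $P_k(\zeta)$ on which $w_m$ has integral $p_k(\zeta)W_P$. Their endpoints are continuous in $\zeta$ and their lengths are bounded below. For small $\eta>0$ define $M_{P,\zeta}$ on $P_k(\zeta)=[\alpha',\alpha'']$ by
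\[
M_{P,\zeta}(\alpha)=x_k\Big(\Sigma\Big(\frac{\alpha-\alpha'-\eta}\eta\Big)-\Sigma\Big(\frac{\alpha-\alpha''+2\eta}\eta\Big)\Big),
\]
and let it vanish outside $P$. It equals $x_k$ on $P_k(\zeta)$ apart from a set of length at most $4\eta$. We can therefore fix $\eta$ so small that for all plateaus $P$ and all $|\zeta|\leq\varrho$,
\begin{equation}\label{eq_near_identity}
\Big|\frac1{W_P}\int_P\Gamma(M_{P,\zeta}(\alpha))\,w_m(\alpha)\dd\alpha-\zeta\Big|\leq\frac\varrho2 .
\end{equation}
Let $\mathcal Z$ be the set of families $z=(\zeta_P)_P$ with all $|\zeta_P|\leq\varrho$. For $z\in\mathcal Z$ put
\[
m'=m+\frac1\omega\sum_PM_{P,\zeta_P}.
\]
This is a staircase. It depends continuously on $z$ and tends to $m$ in $\mathcal E$ as $\omega\to\infty$, uniformly in $z$. For large $\omega$ all these functions lie in one compact subset of $\mathcal U$.

\emph{Step 5: cancellation.} Choose a smooth partition of unity $(\chi_P)$ on $[0,\pi/2]$ such that $\chi_P$ is supported in the union of $P$ and its adjacent ramps and vanishes near every other plateau. Let $c_P$ be the value of $m$ on $P$. By (\ref{eq_symbol}), for $r\in[1/2,2]$,
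\[
\Phi_{m'}(r\omega)=\frac1{\sqrt{r\omega}}\sum_Pe^{ir\omega c_P}I_P(r),\qquad
I_P(r)=\int\chi_P(\alpha)e^{ir\omega(m'(\alpha)-c_P)}a_{m'}(\alpha,r\omega)\dd\alpha .
\]
We show that, as $\omega\to\infty$ and uniformly in $z$,
\begin{equation}\label{eq_limit}
I_P(r)-e^{-i\pi/4}\int_Pe^{irM_{P,\zeta_P}(\alpha)}w_m(\alpha)\dd\alpha\longrightarrow0\qquad\text{in }C^{2N}[1/2,2].
\end{equation}
For the part of $I_P$ coming from $P$ this follows from (\ref{eq_symbol}) and $w_{m'}\to w_m$. On an adjacent ramp we have $m'=m$, and we substitute $x=|m(\alpha)-c_P|$. For small $x$ the distance from $\alpha$ to $P$ is $\eta_k/\log(|c_k|/x)$. With $t=r\omega$, the ramp therefore contributes an integral $\int_0^\infty e^{\pm itx}\psi(x,t)\dd x$. Here $\psi$ is smooth for $x>0$ and vanishes for $x\geq|c_k|$, and by (\ref{eq_symbol}),
\[
|(x\partial_x)^l(t\partial_t)^j\psi(x,t)|\leq\frac{C_{j,l}}{x(1+\log^2x)} .
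\]
Such an integral is $O(1/\log t)$: estimate directly on $(0,1/t)$ and integrate by parts on $(1/t,\infty)$. Applying $t\partial_t=r\partial_r$ to it replaces $\psi$ by $t\partial_t\psi-\partial_x(x\psi)$, which satisfies bounds of the same form. This proves (\ref{eq_limit}).

Define a continuous map $\Psi$ on $\mathcal Z$ by $\Psi(z)_P=e^{i\pi/4}W_P^{-1}(I_P^{(j)}(1))_{0\leq j<2N}$. By (\ref{eq_near_identity}) and (\ref{eq_limit}), for large $\omega$ the map $z\mapsto z-\Psi(z)$ sends the compact convex set $\mathcal Z$ into itself. Brouwer's fixed point theorem gives a $z$ with $\Psi(z)=0$. Let $m_\omega$ be the corresponding $m'$. Every $I_P$ then vanishes to order $2N$ at $r=1$, and by (\ref{eq_limit}) its derivative of order $2N$ is bounded uniformly in $\omega$. By Taylor's theorem $|I_P(r)|\leq C\omega^{-N}$ for $|r-1|\leq\omega^{-1/2}$. So the left side of (\ref{eq_gap}) is at most $C\omega^{-N-1/2}$, which proves the claim.

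\emph{Step 6: iteration.} Fix a complete metric on $\mathcal E$, and let $\mathcal B_0\subset\mathcal U$ be an arbitrarily small closed ball centered at $m_0$. Suppose that $\mathcal B_{N-1}\subset\mathcal U$ is a closed ball centered at a staircase. By the claim its interior contains a staircase which satisfies (\ref{eq_gap}) for some $\omega=\omega_N\geq N$. Since $\Phi_m(t)$ is jointly continuous in $m$ and $t$, this strict inequality persists on a closed ball $\mathcal B_N\subset\mathcal B_{N-1}$ of radius at most $1/N$ around the new staircase. The balls $\mathcal B_N$ have a common point $m$, and $K=K_m$ has all the stated properties.
\end{proof}

\end{document}
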